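\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\BS}{\mathsf{BorelStoch}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\samp}{\operatorname{\mathsf{samp}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Belief Hierarchies and\\ Comparison of Diagrams of Statistical Experiments\\ in Categorical Probability}
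\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Blackwell--Sherman--Stein Theorem decides whether one experiment can be garbled into another by comparing their distributions of posteriors. Fritz, Gonda, Perrone and Rischel proved it for a.s.-compatibly representable Markov categories with conditionals. Assuming also countable Kolmogorov products, we extend it to garblings that obey any countable system of commutation constraints, imposed almost surely under a prior compatible with the constraints. This covers adapted and no-signalling garblings, as well as garblings equivariant under a countable group that preserves the prior. Posteriors are replaced by hierarchies of beliefs. Under the Cauchy--Schwarz axiom, the distribution of these hierarchies is a complete invariant of the experiment. For sequential experiments with $n$ stages no Kolmogorov products are needed, and the criterion is an $n$-fold iteration of second-order stochastic dominance. For standard Borel spaces, where all these axioms hold, we add a criterion by decision problems and remove the measurability hypothesis from the version parametrized by priors. We also show that independent garbling by two agents admits no measurable complete invariant.
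\end{abstract}

\tableofcontents

\section{Introduction}

An experiment is more informative than another if the outcome of the second can be simulated from the outcome of the first. The simulating Markov kernel is called a \emph{garbling}. The sample spaces of the two experiments may be unrelated, so it is useful to move the comparison to a space that depends on the hypotheses alone. The Blackwell--Sherman--Stein (BSS) Theorem~\cite{Bl51,Bl53} does so. It attaches to each experiment its distribution of posteriors, the \emph{standard measure}, and says that a garbling exists exactly when the first standard measure is a dilation of the second.

Markov categories isolate the properties of probability on which such arguments rest. We build on the following parts of their theory.
\begin{itemize}
\item Bayesian inversion and almost sure equality, due to Cho and Jacobs~\cite{CJ} and Fritz~\cite{Fr}.
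\item Infinite products, due to Fritz and Rischel~\cite{FR}.
\item Distribution objects and the synthetic BSS Theorem of Fritz, Gonda, Perrone and Rischel~\cite[Theorem~5.13]{FGPR}.
\item The Cauchy--Schwarz axiom of Chen, Fritz, Gonda, Klingler and Lorenzin~\cite{CFGKL}.
\end{itemize}
In the theorem of~\cite{FGPR}, every garbling is admissible. But a simulation often has to run in real time, respect a symmetry, or be carried out by separate agents. The outlook of~\cite{FGPR} names these three variants, and suggests obtaining them by applying the theorem in other categories. Posteriors alone cannot settle them: two experiments with two stages may have the same joint law of posteriors, although one cannot simulate the other in real time (Example~\ref{ex:erasure}). Our aim is to find the standard measure and the dilation criterion for constrained garblings.

\paragraph*{Outline and results.}
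We encode constraints by a directed graph $G$. A \emph{diagram} $X$ has an object $X_d$ for each vertex $d$ and a morphism $X_a\colon X_d\to X_e$, not necessarily deterministic, for each edge $a\colon d\to e$. Priors, experiments and garblings are families indexed by the vertices that commute with the edges. Section~\ref{sec:markov} sets this up. Section~\ref{sec:hier} constructs a diagram $H$ of \emph{belief hierarchies}, and Section~\ref{sec:dom} extends second-order dominance to it by means of \emph{coherent dilations}.

Our main result is Theorem~\ref{thm:main}. When $G$ has one vertex and no edges, its first part is \cite[Theorem~5.13]{FGPR}, under the same hypotheses. For standard Borel spaces, it combines with Theorem~\ref{thm:decision} into the following statement.

\begin{theorem*}
Let $G$ be a countable directed graph, $\Theta$ a diagram of standard Borel spaces and Markov kernels, and $m=(m_d)$ probability measures with $\Theta_am_d=m_e$ for all edges $a\colon d\to e$. Every experiment $f\colon\Theta\to X$ has a standard measure $\hat f_m$ on a diagram $H$ that depends only on $G$ and $\Theta$. For experiments $f\colon\Theta\to X$ and $g\colon\Theta\to Y$, the following are equivalent:
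\begin{enumerate}
\item There are kernels $c_d\colon X_d\to Y_d$ with $c_df_d=g_d$ and $Y_ac_d=c_eX_a$ almost surely.
\item A coherent dilation takes $\hat g_m$ to $\hat f_m$.
\item In every decision problem of shape $G$, the value of $f$ is at least that of $g$.
\end{enumerate}
These conditions hold in both directions if and only if $\hat f_m=\hat g_m$.
\end{theorem*}

For an experiment whose outcome is revealed in $n$ stages, a finite hierarchy suffices. Write $PA$ for the space of probability measures on $A$. Let $z_n\in P\Theta$ be the final posterior, and let $z_k$ be the conditional law of $z_{k+1}$ given the first $k$ stages. The \emph{iterated standard measure} $\tilde f_m$ is the law of $z_1\in P^n\Theta$. We order probability measures on $P^n\Theta$ recursively. The relation $\preccurlyeq_0$ is equality, and $q'\preccurlyeq_nq$ means that some kernel $t\colon P^n\Theta\to P^n\Theta$ satisfies
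\begin{equation}\label{eq:recursive}
tq=q'\qquad\text{and}\qquad \operatorname{barycenter}\bigl(t(\cdot|w)\bigr)\preccurlyeq_{n-1}w\quad\text{for $q$-almost all }w.
\end{equation}
Thus $\preccurlyeq_1$ is second-order dominance. Let $\mathcal K_0$ be the set of bounded measurable functions on $\Theta$, and let $\mathcal K_n$ consist of the finite maxima of functions $w\mapsto\int\varphi\,dw$ with $\varphi\in\mathcal K_{n-1}$. Theorem~\ref{thm:seq} and Corollary~\ref{cor:convex} give the following.

\begin{theorem*}
For experiments $f$ and $g$ with $n$ stages on standard Borel spaces and a prior $m$, the following are equivalent:
\begin{enumerate}
\item An adapted garbling converts $f$ into $g$ for $m$-almost all hypotheses.
\item $\tilde f_m\preccurlyeq_n\tilde g_m$.
\item $\int\varphi\,d\tilde f_m\ge\int\varphi\,d\tilde g_m$ for all $\varphi\in\mathcal K_n$.
\end{enumerate}
\end{theorem*}

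The synthetic form of the equivalence of the first two conditions needs no axioms beyond those of~\cite{FGPR}. For standard Borel spaces, Section~\ref{sec:priors} extends the criterion to arbitrary linearly ordered time. It also shows that dilations which exist for each prior separately can be chosen measurably in the prior, whereas \cite[Corollary~5.20]{FGPR} has this measurability as part of its criterion. Section~\ref{sec:limits} proves two limitations. With two agents, no fixed finite number of levels of the hierarchy is enough. If the agents must garble independently, then no measurable complete invariant exists at all.

\paragraph*{Earlier work.}
Hierarchies of beliefs go back to the universal type space of Mertens and Zamir~\cite{MZ}. For filtrations, they appear as the temporal lotteries of Kreps and Porteus~\cite{KP} and the adapted distributions of Hoover and Keisler~\cite{HK}. Our diagram $H$ adapts these ideas to an arbitrary graph. The passage between garblings and dilations by Bayesian inversion is the method of~\cite{FGPR}.

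For particular shapes, parts of our results have close precedents. Adapted garblings were characterized by decision problems by Greenshtein~\cite{Gr} and de Oliveira~\cite{dO}. Finite no-signalling garblings were characterized in this way by Lehrer, Rosenberg and Shmaya~\cite{LRS}. Our proof of the decision criterion is the usual separation argument. As for complete invariance, Bergemann and Morris~\cite{BM} identify mutual individual sufficiency of finite information structures with equivalence of their belief hierarchies. Bartl, Beiglb\"ock, Pammer, Schrott and Zhang~\cite{BBPSZ} show that symmetrized causal transport distance detects the adapted distribution. The link between cones closed under maxima and couplings is in the tradition of Strassen~\cite{St}; see Yang and Yang~\cite{YY} for a recent treatment. Renou and Venel~\cite{RV} and van Rooyen~\cite{vR} study different orders, arising from discounted problems and from constraints closed under post-processing. To our knowledge, the dilation criterion and the classification for arbitrary shapes are new even for standard Borel spaces, as is the criterion for adapted garbling by iterated dominance.

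\paragraph*{Outlook.}
Our prior has to be compatible with the diagram. For a group action this means invariance, so location models on the real line are not covered as equivariant experiments. It would be interesting to treat them with improper priors. We also leave approximate and quantum versions open.

\section{Markov Categories}\label{sec:markov}

\subsection{Axioms and Bayesian Inversion}

A \emph{Markov category} $\cC$ is a symmetric monoidal category with terminal unit $I$, whose objects carry commutative comonoid structures $\mathrm{copy}_A\colon A\to A\otimes A$ compatible with the tensor product. We write $\pair{h,k}=(h\otimes k)\,\mathrm{copy}$, and $\pr_i$ for the projections obtained by discarding factors. A morphism $u$ is \emph{deterministic} if $\pair{u,u}=\mathrm{copy}\,u$. A \emph{state} on $A$ is a morphism $\mu\colon I\to A$. Two morphisms $h,k\colon A\to B$ are \emph{$\mu$-almost surely equal}, written $h=_\mu k$, if $\pair{\id,h}\mu=\pair{\id,k}\mu$.

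For $r\colon W\to A$ and $\kappa\colon A\otimes W\to B$, put $r\ltimes\kappa=\pair{\pr_1,\kappa}\pair{r,\id_W}$. For deterministic $u\colon W'\to W$, we then have
\begin{equation}\label{eq:subst}
(r\ltimes\kappa)\,u=(ru)\ltimes\bigl(\kappa\,(\id\otimes u)\bigr).
\end{equation}

\begin{definition}
Let $\cC$ be a Markov category.
\begin{enumerate}[label=(\roman*)]
\item $\cC$ \emph{has conditionals} if every $h\colon W\to A\otimes B$ is of the form $(\pr_1h)\ltimes\kappa$.
\item $\cC$ is \emph{a.s.-compatibly representable}~\cite{FGPR} if for each $B$ there is a morphism $\samp\colon PB\to B$ such that every $h\colon A\to B$ equals $\samp h^\sharp$ for a unique deterministic $h^\sharp$, and if $h\mapsto h^\sharp$ preserves almost sure equality.
\item A \emph{Kolmogorov product}~\cite{FR} $\bigotimes_iA_i$ is a limit of the finite tensor products of the $A_i$ along their projections, which has deterministic limit projections and is preserved by tensoring with any object.
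\item $\cC$ satisfies the \emph{Cauchy--Schwarz axiom}~\cite[Definition~2.6]{CFGKL} if
\[
\pair{h,h}\mu=\pair{h,k}\mu=\pair{k,k}\mu\quad\Longrightarrow\quad h=_\mu k .
\]
\end{enumerate}
\end{definition}

The cited versions of (ii) and (iv) concern almost sure equality with respect to arbitrary morphisms. We only use them for states. A Kolmogorov product is also a product in the subcategory of deterministic morphisms~\cite{FR}.

\begin{example}
The category $\BS$ of standard Borel spaces and Markov kernels satisfies (i), (ii) and (iv), and has countable Kolmogorov products; see \cite[Sections~2--3]{FGPR} and \cite[Example~2.2]{CFGKL}. Its deterministic morphisms are the measurable maps, and $h=_\mu k$ means that $h(\cdot|x)=k(\cdot|x)$ for $\mu$-almost all $x$.
\end{example}

\begin{assumption}\label{ass}
From now on, $\cC$ is an a.s.-compatibly representable Markov category with conditionals.
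\end{assumption}

A \emph{Bayesian inverse} of $h\colon A\to B$ with respect to a state $\mu$ is a morphism $h^\dagger\colon B\to A$ with
\begin{equation}\label{eq:bayes}
\pair{\id,h}\mu=\pair{h^\dagger,\id}\,h\mu .
\end{equation}
It exists by conditioning, is unique $h\mu$-almost surely, and takes $h\mu$ to $\mu$. The following rules are standard~\cite[Section~13]{Fr}.

\begin{lemma}\label{lem:calc}
\begin{enumerate}[label=(\roman*)]
\item If $h=_\mu h'$, then $kh=_\mu kh'$ and $\pair{l,h}=_\mu\pair{l,h'}$. If $k=_{h\mu}k'$, then $kh=_\mu k'h$.
\item Objects equipped with a state, and almost sure equality classes of state-preserving morphisms, form a category. In it, $h^{\dagger\dagger}=h$ and $(kh)^\dagger=h^\dagger k^\dagger$.
\item If $u$ is deterministic, then $uu^\dagger=_{u\mu}\id$ and $\pair{u,\id}u^\dagger=_{u\mu}\pair{\id,u^\dagger}$.
\item Deterministic morphisms into a Kolmogorov product are $\mu$-almost surely equal if all their components are.
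\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims of (i) follow by postcomposition. The third follows from $\pair{\id,kh}\mu=(h^\dagger\otimes\id)\pair{\id,k}h\mu$. Hence composition in (ii) is well defined. Equation~\eqref{eq:bayes} is symmetric in $h$ and $h^\dagger$, and using it twice gives $\pair{\id,kh}\mu=\pair{h^\dagger,k}h\mu=\pair{h^\dagger k^\dagger,\id}kh\mu$.

For (iii), we have $\pair{\id,uu^\dagger}u\mu=\pair{u,u}\mu=\mathrm{copy}\,u\mu$. Likewise, pairing either side of the second equation with $\id$ and applying the result to $u\mu$ gives $\pair{u,u,\id}\mu$. For (iv), the finite marginals are almost surely equal by (i). Now use that the limit is preserved by tensoring with the domain.
\end{proof}

\begin{notation}
We write $h\doteq k$ for almost sure equality when the state on the domain is clear. Parts (i) and (ii) of Lemma~\ref{lem:calc} are used without comment. To \emph{invert} an equation means to take Bayesian inverses of both sides.
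\end{notation}

\subsection{Diagrams}

Fix a directed graph $G$, with loops and parallel edges allowed. Its sets of vertices and edges are countable unless we say otherwise. Let $\bar G$ be $G$ together with a new edge $\bar a\colon e\to d$ for each edge $a\colon d\to e$.

\begin{definition}
A \emph{diagram} $X$ consists of an object $X_d$ for each vertex and a morphism $X_a\colon X_d\to X_e$ for each edge $a\colon d\to e$ of $G$. A \emph{prior} on a diagram $\Theta$ is a family of states $m_d$ on $\Theta_d$ with $\Theta_am_d=m_e$ for all edges.
\end{definition}

We fix a diagram $\Theta$ and a prior $m$ on it. We call $\Theta$ \emph{constant} if all its objects coincide and all $\Theta_a$ are identities. In that case any single state defines a prior.

\section{Belief Hierarchies}\label{sec:hier}

In this section, and wherever the diagram $H$ below occurs, we assume that $\cC$ has countable Kolmogorov products or that $G$ has no edges.

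A hierarchy will list beliefs about longer and longer initial segments of another hierarchy. We need to sample from such a list. In measure theory one would restrict to the subspace of compatible lists, but $\cC$ need not have such a subobject. A form of the Ionescu-Tulcea construction avoids the problem.

\begin{lemma}\label{lem:glue}
Suppose that $\cC$ has countable Kolmogorov products. Let $A=\bigotimes_{n\ge0}A^n$, with projections $\pr^{\le n}$ to $A^{\le n}=A^0\otimes\dots\otimes A^n$. There is a morphism $s\colon\bigotimes_nP(A^{\le n})\to A$ such that every $k\colon W\to A$ satisfies
\[
s\circ\bigl((\pr^{\le n}k)^\sharp\bigr)_{n\ge0}=k .
\]
\end{lemma}

\begin{proof}
Let $b_n$ be the projections of $\bigotimes_nP(A^{\le n})$. Choose a conditional
\[
\kappa_n\colon A^{\le n}\otimes P(A^{\le n+1})\to A^{n+1}
\]
of $\samp\colon P(A^{\le n+1})\to A^{\le n}\otimes A^{n+1}$, and define
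\[
s_0=\samp b_0,\qquad s_{n+1}=s_n\ltimes\bigl(\kappa_n(\id\otimes b_{n+1})\bigr).
\]
Each $s_n$ is a marginal of $s_{n+1}$, so there is $s$ with $\pr^{\le n}s=s_n$ for all $n$.

Put $k_n=\pr^{\le n}k$ and $u=(k_n^\sharp)_n$. Then $s_0u=k_0$. If $s_nu=k_n$, then two uses of~\eqref{eq:subst} give
\[
s_{n+1}u=k_n\ltimes\bigl(\kappa_n(\id\otimes k_{n+1}^\sharp)\bigr)
=\bigl((\pr_1\samp)\ltimes\kappa_n\bigr)k_{n+1}^\sharp=\samp k_{n+1}^\sharp=k_{n+1}.
\]
Thus $su$ and $k$ have the same finite marginals, and are equal.
\end{proof}

\begin{definition}
The objects $H_d$ of \emph{belief hierarchies} are given by
\[
H_d^0=P\Theta_d,\qquad H_d^{n+1}=\bigotimes_{a\colon d\to e\text{ in }\bar G}P\bigl(H_e^{\le n}\bigr),\qquad H_d=\bigotimes_{n\ge0}H_d^n .
\]
Write $\pr^0\colon H_d\to P\Theta_d$ and $\beta_a^n\colon H_d\to P(H_e^{\le n})$ for the coordinates. With $s_e$ given by Lemma~\ref{lem:glue} for $H_e$, and for $a\colon d\to e$ in $\bar G$, put
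\[
p_d=\samp\pr^0\colon H_d\to\Theta_d,\qquad H_a=s_e\circ(\beta_a^n)_{n\ge0}\colon H_d\to H_e .
\]
\end{definition}

So an observer at $d$ holds a belief about the hypothesis, and a belief about the observer at the other end of each outgoing or incoming edge. The morphisms $p_d$ and $H_a$ sample from these beliefs. If $G$ has no edges, then all higher levels are $I$ and we simply have $H_d=P\Theta_d$.

\begin{proposition}\label{prop:type}
Suppose that we are given objects $X_d$, morphisms $b_d\colon X_d\to\Theta_d$, and morphisms $X_a\colon X_d\to X_e$ for all edges of $\bar G$. The recursion
\begin{equation}\label{eq:tau}
\pr^0\tau_d=b_d^\sharp,\qquad \beta_a^n\tau_d=\bigl(\pr^{\le n}\tau_eX_a\bigr)^\sharp
\end{equation}
defines deterministic morphisms $\tau_d\colon X_d\to H_d$. They satisfy
\begin{equation}\label{eq:intertwine}
p_d\tau_d=b_d,\qquad H_a\tau_d=\tau_eX_a\quad\text{for all $a\colon d\to e$ in }\bar G .
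\end{equation}
\end{proposition}

\begin{proof}
The recursion defines level $n+1$ at every vertex from the levels up to $n$. The first equation in~\eqref{eq:intertwine} is immediate, and the second is Lemma~\ref{lem:glue} for $k=\tau_eX_a$.
\end{proof}

\section{Second-Order Stochastic Dominance}\label{sec:dom}

For a state $q$ on $PA$, a morphism $t\colon PA\to PA$ is a \emph{$q$-dilation} if $\samp t=_q\samp$; see \cite[Lemma~4.4]{FGPR}. In $\BS$, this says that $t(\cdot|w)$ has barycenter $w$ for $q$-almost all $w$. For hierarchies the condition has to be recursive. When a belief about other observers is dilated, its barycenter should be the original belief with those observers dilated in turn.

\subsection{Coherent Dilations}

\begin{definition}\label{def:dil}
Let $q=(q_d)$ be a family of states on the $H_d$. A \emph{coherent $q$-dilation} is a family $t_d\colon H_d\to H_d$ with
\begin{equation}\label{eq:dil}
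p_dt_d=_{q_d}p_d,\qquad H_{\bar a}t_e=_{q_e}t_dH_{\bar a}
\end{equation}
for all vertices $d$ and all edges $a\colon d\to e$ of $G$. We say that $q$ \emph{second-order dominates} $q'$, and write $q'\sqsubseteq q$, if such a family satisfies $t_dq_d=q'_d$ for all $d$.
\end{definition}

Classically, the standard measures are the measures on $P\Theta$ with barycenter $m$. Here is the counterpart of that condition.

\begin{definition}
A family of states $q_d$ on $H_d$ is \emph{consistent} if $p_dq_d=m_d$ for all $d$, and:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} for $a\colon d\to e$ in $G$, we have $H_aq_d=q_e$, and $H_{\bar a}$ is a Bayesian inverse of $H_a$ with respect to $q_d$;
\item\label{C2} for $a\colon d\to e$ in $\bar G$ and all $n$, we have $\pr^{\le n}H_a=_{q_d}\samp\beta_a^n$;
\item\label{C3} for $a\colon d\to e$ in $G$, we have $p_dH_{\bar a}=_{q_e}\Theta_a^\dagger p_e$.
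\end{enumerate}
\end{definition}

We now show that dominance is antisymmetric. The point is that a belief which can be dilated back and forth does not move.

\begin{lemma}\label{lem:rigid}
Assume the Cauchy--Schwarz axiom. Let $t\colon B\to A$ and $t'\colon A\to B$ satisfy $t\nu=\mu$ and $t'\mu=\nu$ for states $\mu,\nu$. Let $z\colon A\to PZ$ and $w\colon B\to PZ$ be deterministic, with
\[
\samp z\,t=_\nu\samp w,\qquad \samp w\,t'=_\mu\samp z .
\]
Then $w\,\pr_1=_\lambda z\,\pr_2$ for $\lambda=\pair{\id,t}\nu$. In particular, $zt=_\nu w$.
\end{lemma}

\begin{proof}
Put $h=\samp w$ and $r=t't$, so that $r\nu=\nu$ and $hr=_\nu h$. Let $\rho=\pair{\id,r}\nu$ and $h_i=h\,\pr_i$. Both marginals of $\rho$ are $\nu$, and therefore
\[
\pair{h_1,h_1}\rho=\pair{h_2,h_2}\rho=\pair{h,h}\nu=\pair{h,hr}\nu=\pair{h_1,h_2}\rho .
\]
The axiom gives $h_1=_\rho h_2$. Since $\rho=(\id\otimes t')\lambda$, we can precompose with $\id\otimes t'$ to get
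\[
\samp w\,\pr_1=_\lambda h\,t'\,\pr_2=_\lambda\samp z\,\pr_2 .
\]
The sampling maps cancel by a.s.-compatible representability. Precomposing with $\pair{\id,t}$ gives the last claim.
\end{proof}

\begin{proposition}\label{prop:antisym}
Assume the Cauchy--Schwarz axiom. If $q$ and $q'$ are consistent, $q'\sqsubseteq q$ and $q\sqsubseteq q'$, then $q=q'$.
\end{proposition}

\begin{proof}
Take coherent dilations with $t_dq_d=q'_d$ and $t'_dq'_d=q_d$, and put
\[
\lambda_d=\pair{\id,t_d}q_d=\pair{t_d^\dagger,\id}q'_d,\qquad
\lambda'_d=\pair{\id,t'_d}q'_d=\pair{{t'_d}^\dagger,\id}q_d .
\]
Call a deterministic morphism $u$ out of $H_d$ \emph{fixed} if $u\,\pr_1$ and $u\,\pr_2$ agree almost surely for both $\lambda_d$ and $\lambda'_d$. We use three facts.
\begin{enumerate}[label=(\alph*)]
\item A tuple of fixed morphisms is fixed, by Lemma~\ref{lem:calc}(iv).
\item If $u$ is fixed, then $ur_d\doteq u$ for each $r\in\{t,t',t^\dagger,t'^\dagger\}$. This follows by precomposing with the four pairings displayed above.
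\item Let $u\colon H_d\to PZ$ be deterministic. If $\samp u\,r_d\doteq\samp u$ for both $r\in\{t,t'\}$, or for both $r\in\{t^\dagger,t'^\dagger\}$, then $u$ is fixed. This is Lemma~\ref{lem:rigid} with $z=w=u$, applied to the pair in both orders.
\end{enumerate}
By (c) and~\eqref{eq:dil}, $\pr^0$ is fixed at every vertex. Suppose that $\pr^{\le n}$ is fixed at every vertex, and let $a\colon d\to e$ be an edge of $\bar G$. If $a$ is a reversed edge, then $H_ar_d\doteq r_eH_a$ for $r\in\{t,t'\}$ by~\eqref{eq:dil}. If $a$ belongs to $G$, then the same equation holds for $r\in\{t^\dagger,t'^\dagger\}$, by inverting~\eqref{eq:dil} and using~\ref{C1}. In either case, \ref{C2} and (b) give
\[
\samp\beta_a^n\,r_d\doteq\pr^{\le n}H_ar_d\doteq\pr^{\le n}r_eH_a\doteq\pr^{\le n}H_a\doteq\samp\beta_a^n .
\]
So $\beta_a^n$ is fixed by (c), and $\pr^{\le n+1}$ is fixed by (a). By induction and (a), the identity of $H_d$ is fixed. Hence the two marginals $q_d$ and $q'_d$ of $\lambda_d$ coincide.
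\end{proof}

\subsection{Iterated Dilations}

For sequential experiments we use a finite variant. Here $\Theta$ is a single object and $n\ge1$. For $1\le k\le n+1$, put $S_k=P^{n+1-k}\Theta$ and $W_k=S_1\otimes\dots\otimes S_k$. For $k\le n$, let
\[
\varepsilon_k=\pair{\id,\samp\pr_k}\colon W_k\to W_{k+1}.
\]
A state $q$ on $S_1=P^n\Theta$ gives states $q_1=q$ and $q_{k+1}=\varepsilon_kq_k$ by repeated sampling. Directly from~\eqref{eq:bayes}, $\varepsilon_k$ is a Bayesian inverse of the projection $W_{k+1}\to W_k$ with respect to $q_{k+1}$.

\begin{definition}
An \emph{iterated $q$-dilation} is a family $t_k\colon W_k\to S_k$ for $1\le k\le n+1$, with $t_{n+1}=\pr_{n+1}$ and
\begin{equation}\label{eq:iter}
\samp t_k=_{q_k}t_{k+1}\varepsilon_k\qquad(1\le k\le n).
\end{equation}
We write $q'\sqsubseteq_nq$ if such a family satisfies $t_1q=q'$.
\end{definition}

For $n=1$, this is an ordinary $q$-dilation.

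\section{Comparison of Statistical Experiments}

\subsection{Informativeness of Diagrams of Experiments}

\begin{definition}\label{def:garbling}
An \emph{experiment} $f\colon\Theta\to X$ consists of a diagram $X$ and morphisms $f_d\colon\Theta_d\to X_d$ with $X_af_d=_{m_d}f_e\Theta_a$ for all edges. Given a second experiment $g\colon\Theta\to Y$, put $\mu_d=f_dm_d$ and $\nu_d=g_dm_d$. A \emph{garbling} from $f$ to $g$ is a family $c_d\colon X_d\to Y_d$ with
\begin{equation}\label{eq:garbling}
c_df_d=_{m_d}g_d,\qquad Y_ac_d=_{\mu_d}c_eX_a
\end{equation}
for all vertices $d$ and edges $a\colon d\to e$. If one exists, we write $f\succeq_mg$. We call $f$ and $g$ \emph{equivalent} if also $g\succeq_mf$.
\end{definition}

All morphisms in this definition preserve the relevant states. Hence garblings compose, and $\succeq_m$ is a preorder.

\begin{example}\label{ex:shapes}
The following constraints are of this form in $\BS$.
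\begin{enumerate}[label=(\roman*)]
\item \emph{Adapted garblings.} Take the chain $\cdots\to2\to1$ and constant $\Theta$. Let $X_k$ record the first $k$ observations, and let the edges forget the last one.
\item \emph{No-signalling garblings.} Take edges $o\to i$ for $i=1,\dots,N$ and constant $\Theta$. Let $X_o=X_1\times\dots\times X_N$, with the projections as edges. The constraint says that the law of agent $i$'s output depends only on that agent's input~\cite{LRS}. If the observation at $o$ also includes the hypothesis, we get the individual sufficiency of~\cite{BM}.
\item \emph{Equivariant garblings.} Take one vertex, with a loop for each element of a countable group that acts on $\Theta$, $X$ and $Y$ and preserves $m$.
\item \emph{Intertwiners.} Take one loop, realized by Markov kernels, and a stationary prior. The garbling has to commute with the dynamics.
\end{enumerate}
Several constraints can be imposed together by adding edges.
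\end{example}

\begin{example}\label{ex:erasure}
Let $G$ be $2\to1$, and let $\Theta=\{0,1\}$ be constant with the uniform prior. At stage~2, both $f$ and $g$ report the hypothesis with probability $1/2$, and the symbol $*$ otherwise. At stage~1, $f$ announces whether the report will be $*$, while $g$ says nothing.

In both experiments the first posterior is the prior. So the two posteriors have the same joint law under $f$ as under $g$. Nevertheless $g\not\succeq_mf$. Indeed, $c_2$ would have to send $*$ to $*$, the only outcome possible under both hypotheses. The edge constraint then forces it to send every input to $*$, contradicting $c_2g_2=f_2$.
\end{example}

\subsection{The Blackwell--Sherman--Stein Theorem for Diagrams}

\begin{definition}
Given an experiment $f\colon\Theta\to X$, apply Proposition~\ref{prop:type} with $b_d=f_d^\dagger$ and $X_{\bar a}=X_a^\dagger$, where the inverses are taken with respect to $m_d$ and $\mu_d$. The \emph{standard experiment} $\hat f$ and the \emph{standard measure} $\hat f_m$ are the families
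\[
\hat f_d=\tau_df_d\colon\Theta_d\to H_d,\qquad (\hat f_m)_d=\tau_d\mu_d .
\]
\end{definition}

Other choices of Bayesian inverses give the same $\tau_d$ up to $\mu_d$-almost sure equality. This follows by induction on the level in~\eqref{eq:tau}, using a.s.-compatible representability and Lemma~\ref{lem:calc}(iv). So the standard measure is well defined.

\begin{lemma}\label{lem:standard}
The family $\hat f$ is an experiment $\Theta\to H$, and $p_d$ is a Bayesian inverse of $\hat f_d$. The standard measure is consistent.
\end{lemma}

\begin{proof}
By~\eqref{eq:intertwine}, we have $H_a\hat f_d=\tau_eX_af_d\doteq\hat f_e\Theta_a$ for $a$ in $G$, so $\hat f$ is an experiment. As $\tau_d$ is deterministic, $\tau_d\tau_d^\dagger\doteq\id$. Therefore
\[
\hat f_d^\dagger\doteq f_d^\dagger\tau_d^\dagger=p_d\tau_d\tau_d^\dagger\doteq p_d ,
\]
and in particular $p_d$ takes $(\hat f_m)_d$ to $m_d$. In the same way, \eqref{eq:intertwine} gives
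\begin{equation}\label{eq:Ha}
H_a\doteq\tau_eX_a\tau_d^\dagger\qquad\text{for all $a\colon d\to e$ in }\bar G.
\end{equation}
For $a$ in $G$, inversion yields $H_a^\dagger\doteq\tau_dX_{\bar a}\tau_e^\dagger\doteq H_{\bar a}$, which proves~\ref{C1}. Next, $\pr^{\le n}H_a\tau_d=\pr^{\le n}\tau_eX_a=\samp\beta_a^n\tau_d$, and precomposing with $\tau_d^\dagger$ proves~\ref{C2}. Finally, \ref{C3} is obtained by inverting $H_a\hat f_d\doteq\hat f_e\Theta_a$.
\end{proof}

By~\eqref{eq:Ha}, dominance between standard measures does not depend on the choices made in Lemma~\ref{lem:glue}. The next result is the reason for recording beliefs along reversed edges.

\begin{proposition}\label{prop:equiv}
Every experiment is equivalent to its standard experiment.
\end{proposition}

\begin{proof}
By~\eqref{eq:intertwine}, $\tau$ is a garbling from $f$ to $\hat f$. Inverting the equations $p_d\tau_d=f_d^\dagger$ and $H_{\bar a}\tau_e=\tau_dX_a^\dagger$ gives, by Lemma~\ref{lem:standard},
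\[
\tau_d^\dagger\hat f_d\doteq f_d,\qquad \tau_e^\dagger H_a\doteq X_a\tau_d^\dagger .
\]
So $\tau^\dagger$ is a garbling from $\hat f$ to $f$.
\end{proof}

\begin{theorem}[BSS Theorem for diagrams]\label{thm:main}
Let $\cC$ be an a.s.-compatibly representable Markov category with conditionals, and let $G$ be a countable directed graph. If $G$ has edges, assume that $\cC$ has countable Kolmogorov products. Let $\Theta$ be a diagram with a prior $m$, and let $f$ and $g$ be experiments on it.
\begin{enumerate}[label=(\roman*)]
\item We have $f\succeq_mg$ if and only if $\hat f_m\sqsubseteq\hat g_m$.
\item The standard measures are exactly the consistent families of states.
\item If $\cC$ satisfies the Cauchy--Schwarz axiom, then $f$ and $g$ are equivalent if and only if $\hat f_m=\hat g_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:equiv}, $f\succeq_mg$ holds if and only if there are $c_d\colon H_d\to H_d$ taking $(\hat f_m)_d$ to $(\hat g_m)_d$ with
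\[
c_d\hat f_d\doteq\hat g_d,\qquad c_eH_a\doteq H_ac_d .
\]
Up to almost sure equality, $c_d\mapsto t_d=c_d^\dagger$ is a bijection from morphisms taking $(\hat f_m)_d$ to $(\hat g_m)_d$ onto morphisms taking $(\hat g_m)_d$ to $(\hat f_m)_d$. By Lemma~\ref{lem:standard}, $p_d$ is a Bayesian inverse of both $\hat f_d$ and $\hat g_d$, and $H_{\bar a}$ is a Bayesian inverse of $H_a$ for both standard measures. Hence the two displayed equations are equivalent to
\[
p_dt_d\doteq p_d,\qquad H_{\bar a}t_e\doteq t_dH_{\bar a}.
\]
These say that $t$ is a coherent $\hat g_m$-dilation.

(ii) One inclusion is in Lemma~\ref{lem:standard}. Conversely, let $q$ be consistent, and let $f_d$ be a Bayesian inverse of $p_d$ with respect to $q_d$. Then $f_dm_d=q_d$. Inverting~\ref{C3} and using~\ref{C1} shows that $f\colon\Theta\to H$ is an experiment. To compute its standard measure, we may choose $f_d^\dagger=p_d$ and $H_a^\dagger=H_{\bar a}$. Then $\pr^0\tau_d=\pr^0$. If $\pr^{\le n}\tau_e\doteq\pr^{\le n}$ for all $e$, then~\ref{C2} gives
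\[
\beta_a^n\tau_d\doteq(\pr^{\le n}H_a)^\sharp\doteq(\samp\beta_a^n)^\sharp=\beta_a^n .
\]
By induction and Lemma~\ref{lem:calc}(iv), $\tau_d\doteq\id$. Thus $\hat f_m=q$.

(iii) If the standard measures are equal, then the identities form a coherent dilation, and (i) applies. The converse follows from (i), (ii) and Proposition~\ref{prop:antisym}.
\end{proof}

Under the hypotheses of (iii), equivalence classes of experiments thus correspond bijectively to consistent families, with $\succeq_m$ corresponding to $\sqsubseteq$.

\begin{example}
Part (iii) does not follow from Assumption~\ref{ass} alone, even for one vertex and no edges. Consider the Markov category of sets and total relations. It has conditionals, given by taking sections of relations. It is a.s.-compatibly representable, with $PA$ the set of nonempty subsets of $A$, because $=_\mu$ is equality on the subset $\mu$.

Let $\Theta=\mathbb R$, and let the prior be all of $\mathbb R$. For a dense set $D\subseteq\mathbb R$, put $f^D(\theta)=\{x\in D: x>\theta\}$. For any other dense set $D'$, the relation $c(x)=\{y\in D':y>x\}$ satisfies $cf^D=f^{D'}$. So all these experiments are equivalent. But the standard measure of $f^D$ is $\{(-\infty,x):x\in D\}$, which determines $D$.
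\end{example}

\subsection{The Blackwell--Sherman--Stein Theorem for Sequential Experiments}

Let $G$ be the chain $n\to\dots\to1$, and let $\Theta$ be constant. An \emph{experiment with $n$ stages} is an experiment whose edges $\xi_k\colon X_{k+1}\to X_k$ are deterministic. We write $\eta_k\colon Y_{k+1}\to Y_k$ for the edges of a second such experiment $g$.

It is convenient to put $X_{n+1}=Y_{n+1}=\Theta$ and $\mu_{n+1}=\nu_{n+1}=m$, with $\xi_n=f_n$ and $\eta_n=g_n$. These last two morphisms need not be deterministic. A garbling is then a family with
\begin{equation}\label{eq:adapted}
c_{n+1}=\id,\qquad \eta_kc_{k+1}\doteq c_k\xi_k\quad(1\le k\le n).
\end{equation}

\begin{definition}
Define deterministic morphisms $z_k\colon X_k\to S_k$ by $z_{n+1}=\id_\Theta$ and $z_k=(z_{k+1}\xi_k^\dagger)^\sharp$. The \emph{iterated standard measure} of $f$ is the state $\tilde f_m=z_1\mu_1$ on $P^n\Theta$.
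\end{definition}

As before, it does not depend on the choice of inverses. We write $w_k\colon Y_k\to S_k$ for the corresponding morphisms of $g$.

\begin{theorem}\label{thm:seq}
Let $\cC$ be an a.s.-compatibly representable Markov category with conditionals. For experiments $f$ and $g$ with $n$ stages,
\[
f\succeq_mg\quad\Longleftrightarrow\quad\tilde f_m\sqsubseteq_n\tilde g_m .
\]
If $\cC$ satisfies the Cauchy--Schwarz axiom, then $f$ and $g$ are equivalent if and only if $\tilde f_m=\tilde g_m$.
\end{theorem}

\begin{proof}
Let $q=\tilde g_m$. For $k\le n$, define deterministic morphisms $\omega_k\colon Y_k\to W_k$ by $\omega_1=w_1$ and $\omega_{k+1}=\pair{\omega_k\eta_k,w_{k+1}}$. For $k<n$, Lemma~\ref{lem:calc}(iii) gives
\begin{equation}\label{eq:history}
\omega_{k+1}\eta_k^\dagger\doteq\pair{\omega_k,w_{k+1}\eta_k^\dagger}=\pair{\omega_k,\samp w_k}=\varepsilon_k\omega_k .
\end{equation}
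Hence $\omega_k\nu_k=q_k$ by induction. Moreover, $\omega_k\eta_k$ is $\omega_{k+1}$ followed by the projection to $W_k$. Inverting this gives
\begin{equation}\label{eq:history2}
\eta_k^\dagger\omega_k^\dagger\doteq\omega_{k+1}^\dagger\varepsilon_k\qquad(k<n).
\end{equation}

\emph{From a garbling to a dilation.} Given $c$ as in~\eqref{eq:adapted}, put $t_k=z_kc_k^\dagger\omega_k^\dagger$ for $k\le n$. Then $t_1q=z_1\mu_1=\tilde f_m$, and
\[
\samp t_k=z_{k+1}\xi_k^\dagger c_k^\dagger\omega_k^\dagger\doteq z_{k+1}c_{k+1}^\dagger\eta_k^\dagger\omega_k^\dagger .
\]
For $k<n$, the right side is almost surely $t_{k+1}\varepsilon_k$ by~\eqref{eq:history2}. For $k=n$, it is
\[
\eta_n^\dagger\omega_n^\dagger=\samp\pr_n\,\omega_n\omega_n^\dagger\doteq\samp\pr_n=t_{n+1}\varepsilon_n .
\]
This proves~\eqref{eq:iter}.

\emph{From a dilation to a garbling.} Let $t$ be an iterated $q$-dilation with $t_1q=\tilde f_m$. Put $v_k=t_k\omega_k$ for $k\le n$, and $v_{n+1}=\id$. Then $\samp v_k\doteq v_{k+1}\eta_k^\dagger$. For $k<n$ this follows from~\eqref{eq:iter} and~\eqref{eq:history}, and for $k=n$ from~\eqref{eq:iter} and $\samp w_n=\eta_n^\dagger$. So the states $\lambda_k=\pair{\id,v_k}\nu_k$ on $Y_k\otimes S_k$ satisfy
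\[
(\id\otimes\samp)\lambda_k=\pair{\id,v_{k+1}\eta_k^\dagger}\nu_k=\pair{\eta_k,v_{k+1}}\nu_{k+1}=(\eta_k\otimes\id)\lambda_{k+1}.
\]
We construct $c_1,\dots,c_n$ in turn so that
\begin{equation}\tag{A$_k$}
\pair{c_k,z_k}\mu_k=\lambda_k .
\end{equation}
Apply $\id\otimes\samp$ to this equation, and use $\samp z_k=z_{k+1}\xi_k^\dagger$ and~\eqref{eq:bayes}. This shows that (A$_k$) implies
\begin{equation}\tag{B$_k$}
\pair{c_k\xi_k,z_{k+1}}\mu_{k+1}=(\eta_k\otimes\id)\lambda_{k+1}.
\end{equation}
To start, let $X_0=Y_0=I$, with $\xi_0$, $\eta_0$ and $c_0$ the unique morphisms to $I$. Then (B$_0$) is the hypothesis $\tilde f_m=t_1q$.

Suppose that (B$_k$) holds for some $k<n$. The morphism $h=\eta_k\otimes\id_{S_{k+1}}$ is deterministic. Invert it with respect to $\lambda_{k+1}$, and put
\[
\kappa=\pr_1h^\dagger\colon Y_k\otimes S_{k+1}\to Y_{k+1},\qquad c_{k+1}=\kappa\,\pair{c_k\xi_k,z_{k+1}} .
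\]
The morphism $\eta_k\kappa=\pr_1hh^\dagger$ equals $\pr_1$ almost surely for $h\lambda_{k+1}$. By (B$_k$), it follows that $\eta_kc_{k+1}\doteq c_k\xi_k$. Since $z_{k+1}$ is deterministic, (B$_k$) and~\eqref{eq:bayes} also give
\[
\pair{c_{k+1},z_{k+1}}\mu_{k+1}=\pair{\kappa,\pr_2}\,h\lambda_{k+1}=\pair{\pr_1,\pr_2h}\lambda_{k+1}=\lambda_{k+1}.
\]
This is (A$_{k+1}$). The induction ends with (B$_n$), which reads $\pair{c_nf_n,\id}m=\pair{g_n,\id}m$. That is the remaining case $k=n$ of~\eqref{eq:adapted}.

\emph{Complete invariance.} The projections $t_k=\pr_k$ form an iterated dilation, so $\tilde f_m=\tilde g_m$ implies equivalence. Conversely, let $c$ and $c'$ be garblings from $f$ to $g$ and back. We show by downward induction that $z_kc_k^\dagger\doteq w_k$ and $w_k{c'_k}^\dagger\doteq z_k$. This is trivial for $k=n+1$. If it holds for $k+1$, then
\[
\samp z_kc_k^\dagger\doteq z_{k+1}c_{k+1}^\dagger\eta_k^\dagger\doteq w_{k+1}\eta_k^\dagger=\samp w_k ,
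\]
and symmetrically for $c'$. Lemma~\ref{lem:rigid} gives the claim for $k$. Applying the case $k=1$ to $\nu_1$ yields $\tilde f_m=\tilde g_m$.
\end{proof}

\begin{remark}
The garbling just constructed produces its next output from its previous output and the current belief $z_{k+1}$ alone. If the $\eta_k$ for $k<n$ are product projections, as in Example~\ref{ex:shapes}(i), then conditioning gives an $h^\dagger$ with $hh^\dagger=\id$ exactly. The garbling is then adapted everywhere, not just almost surely.
\end{remark}

\begin{example}
In Example~\ref{ex:erasure}, let $\alpha=\delta_m$ and $\gamma=\frac12(\delta_{\delta_0}+\delta_{\delta_1})$ be the laws of the final posterior given that the report is, or is not, $*$. Then
\[
\tilde f_m=\tfrac12\delta_\alpha+\tfrac12\delta_\gamma,\qquad\tilde g_m=\delta_{(\alpha+\gamma)/2}.
\]
The first measure is a proper dilation of the second, so $f$ is strictly more informative.
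\end{example}

\subsection{Decision Problems}

For the rest of the paper, $\cC=\BS$. For a kernel $k$ and a bounded measurable function $\varphi$ on its codomain, write $(k^*\varphi)(x)=\int\varphi\,dk(\cdot|x)$.

\begin{definition}
An \emph{action diagram} is a diagram $A$ of compact metrizable spaces with $A_a^*C(A_e)\subseteq C(A_d)$ for all edges. A \emph{decision problem} on $A$ is a finite list of triples $(d,v,\varphi)$, where $d$ is a vertex, $v$ is a bounded measurable function on $\Theta_d$, and $\varphi\in C(A_d)$. A \emph{strategy} for $f$ is a family of kernels $\sigma_d\colon X_d\to A_d$ with $A_a\sigma_d\doteq\sigma_eX_a$. Its \emph{payoff} is the sum over the list of the numbers
\begin{equation}\label{eq:payoff}
\int v\cdot(\sigma_df_d)^*\varphi\;dm_d=\int(f_d^\dagger)^*v\cdot\sigma_d^*\varphi\;d\mu_d .
\end{equation}
The \emph{value} $\val(f)$ is the supremum of the payoffs, with $\sup\emptyset=-\infty$.
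\end{definition}

\begin{lemma}\label{lem:separation}
Let $A$ be an action diagram, and let $\iota_d\colon Y_d\to A_d$ be measurable injections with $A_a\iota_d=\iota_eY_a$. If $\val(f)\ge\val(g)$ for all decision problems on $A$, then $f\succeq_mg$.
\end{lemma}

\begin{proof}
Since $C(A_d)$ is separable, the Riesz theorem identifies kernels $X_d\to A_d$ modulo $=_{\mu_d}$ with positive unital linear maps $C(A_d)\to L^\infty(\mu_d)$. By the Banach--Alaoglu theorem, these form a compact convex set under pointwise weak$^*$ convergence. The operator $X_a^*\colon L^\infty(\mu_e)\to L^\infty(\mu_d)$ is weak$^*$ continuous, since it is the adjoint of $(X_a^\dagger)^*$ on $L^1$. So the conditions $\sigma_d^*A_a^*\varphi=X_a^*\sigma_e^*\varphi$ are closed, and the strategies for $f$ form a compact convex set. It contains the constant strategy with values $\iota_d\nu_d$.

Let $J$ be the set of all triples $(d,v,\varphi)$. The numbers~\eqref{eq:payoff} define a continuous affine map from the strategies for $f$ to $\mathbb R^J$. The strategy $\iota$ for $g$ also defines a point of $\mathbb R^J$. If this point were outside the image, then the Hahn--Banach theorem would separate it strictly from the image by a finite linear combination of coordinates. Absorbing the coefficients into the functions $v$, we would get a decision problem with $\val(f)<\val(g)$. Hence some strategy satisfies $\sigma_df_d\doteq\iota_dg_d$ for all $d$.

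By the Lusin--Souslin theorem~\cite[Section~15.A]{Ke}, $\iota_d$ has measurable image and a measurable left inverse $\rho_d$. Put $c_d=\rho_d\sigma_d$. Since $\sigma_d\mu_d=\iota_d\nu_d$, almost every $\sigma_d(\cdot|x)$ is concentrated on that image, so $\iota_dc_d\doteq\sigma_d$. Now $c_df_d\doteq g_d$, and
\[
Y_ac_d=\rho_eA_a\iota_dc_d\doteq\rho_eA_a\sigma_d\doteq\rho_e\sigma_eX_a=c_eX_a.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:decision}
For experiments of countable shape in $\BS$, we have $f\succeq_mg$ if and only if $\val(f)\ge\val(g)$ for all decision problems.
\end{theorem}

\begin{proof}
Precomposing a strategy for $g$ with a garbling gives a strategy for $f$ with the same payoff. For the converse, it suffices to construct $A$ and $\iota$ as in Lemma~\ref{lem:separation}.

Choose countable unital $\mathbb Q$-algebras $R_d$ of bounded measurable functions on $Y_d$ that separate points and satisfy $Y_a^*R_e\subseteq R_d$. As $G$ is countable, they are obtained from countable separating families in countably many closure steps. Let $\iota_d\colon Y_d\to\mathbb R^{R_d}$ be evaluation, and let $A_d$ be the closure of its image. This space is compact and metrizable. By the Stone--Weierstrass theorem, $\iota_d^*$ is an isometric order isomorphism from $C(A_d)$ onto the uniform closure of $R_d$. So $Y_a^*$ induces a positive unital map $C(A_e)\to C(A_d)$. By the Riesz theorem, this map is $A_a^*$ for a kernel $A_a$, and $A_a\iota_d=\iota_eY_a$ by construction.
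\end{proof}

For chains, backward induction computes the value. Recall $\preccurlyeq_n$ and $\mathcal K_n$ from the introduction.

\begin{corollary}\label{cor:convex}
For experiments with $n$ stages in $\BS$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $f\succeq_mg$.
\item $\tilde f_m\preccurlyeq_n\tilde g_m$.
\item $\int\varphi\,d\tilde f_m\ge\int\varphi\,d\tilde g_m$ for all $\varphi\in\mathcal K_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) $\Rightarrow$ (ii): By Theorem~\ref{thm:seq}, it suffices to show that $\sqsubseteq_n$ implies $\preccurlyeq_n$. For $n=1$ the definitions agree. For $n>1$, let $t$ be an iterated $q$-dilation, and fix the first argument $w\in S_1$ of $t_2,\dots,t_{n+1}$. By Fubini's theorem, for $q$-almost all $w$ this gives an iterated $w$-dilation on $P^{n-1}\Theta$. By~\eqref{eq:iter} for $k=1$, it takes $w$ to the barycenter of $t_1(\cdot|w)$. So $t_1$ satisfies~\eqref{eq:recursive} by induction.

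(ii) $\Rightarrow$ (iii): We show that $q'\preccurlyeq_nq$ implies $\int\varphi\,dq'\ge\int\varphi\,dq$ for $\varphi\in\mathcal K_n$. This is trivial for $n=0$. Let $\varphi(w)=\max_i\int\varphi_i\,dw$ with $\varphi_i\in\mathcal K_{n-1}$. Take $t$ as in~\eqref{eq:recursive}, and let $b(w)$ be the barycenter of $t(\cdot|w)$. By induction, $q$-almost every $w$ satisfies
\[
\int\varphi\,dt(\cdot|w)\ge\max_i\int\varphi_i\,db(w)\ge\varphi(w).
\]
Now integrate over $q$.

(iii) $\Rightarrow$ (i): Let $K=\{0,1\}^{\mathbb N}$, and let $A_k=K^k$ with the projections as edges. Choose measurable injections $j_k\colon Y_k\to K$, and put $\iota_1=j_1$ and $\iota_{k+1}=(\iota_k\eta_k,j_{k+1})$. By Lemma~\ref{lem:separation} and uniform approximation, it suffices to compare values when all functions $\varphi$ in the decision problem depend on finitely many bits.

By the edge constraints, the payoff of a strategy is then the expectation of a single bounded function $V_{n+1}(a_1,\dots,a_n;\theta)$, which depends on finitely many bits of the actions. For $s\in S_k$, put
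\[
V_k(a_1,\dots,a_{k-1};s)=\max_{a_k}\int V_{k+1}(a_1,\dots,a_k;s')\,s(ds').
\]
Each maximum is effectively finite, so $V_1\in\mathcal K_n$. For a strategy $\sigma$ for $f$, put $U_0=\int V_1\,d\tilde f_m$ and
\[
U_k=\iiint V_{k+1}(a;s')\;z_k(x)(ds')\;\sigma_k(da|x)\;\mu_k(dx).
\]
Then $U_n$ is the payoff, and
\[
U_k\le\iint V_k\bigl(a_1,\dots,a_{k-1};z_k(x)\bigr)\,\sigma_k(da|x)\,\mu_k(dx)=U_{k-1}.
\]
For $k>1$, the last step uses the edge constraint on $\sigma$ and the fact that $z_{k-1}$ is the conditional law of $z_k$ given stage $k-1$. Equality holds throughout for the strategy that chooses, at each stage, the first maximizer from a fixed finite list. So $\val(f)=\int V_1\,d\tilde f_m$. The same formula holds for $g$, and (iii) gives $\val(f)\ge\val(g)$.
\end{proof}

\subsection{Continuous Time and Parametrization by Priors}\label{sec:priors}

Both results of this subsection rest on describing garblings by couplings. Equip $X_d$ and $Y_d$ with compact metrizable topologies that generate their $\sigma$-algebras. The set $\Pi_d$ of couplings of $\mu_d$ and $\nu_d$ is weakly compact. For bounded measurable $\psi$ and $\varphi$, the map $\lambda\mapsto\int\psi\otimes\varphi\,d\lambda$ is continuous on $\Pi_d$. Indeed, approximating $\psi$ in $L^2(\mu_d)$ and $\varphi$ in $L^2(\nu_d)$ by continuous functions approximates this map uniformly.

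Under the correspondence $\lambda_d=\pair{\id,c_d}\mu_d$, the conditions~\eqref{eq:garbling} become
\begin{equation}\label{eq:couplings}
\begin{aligned}
\int(f_d^\dagger)^*v\otimes\varphi\;d\lambda_d&=\int v\cdot g_d^*\varphi\;dm_d,\\
\int\psi\otimes Y_a^*\chi\;d\lambda_d&=\int(X_a^\dagger)^*\psi\otimes\chi\;d\lambda_e,
\end{aligned}
\end{equation}
for all bounded measurable $v,\varphi,\psi,\chi$. Each of these equations defines a closed subset of $\prod_d\Pi_d$. Neither this description nor Definition~\ref{def:garbling} requires $G$ to be countable.

\begin{corollary}
Let $T$ be any linearly ordered set, with an edge $t\to s$ whenever $s<t$. Let $\Theta$ be constant. Let $f$ and $g$ be experiments in $\BS$ whose edges are measurable maps, such that the map for $t\to r$ is the composite of those for $t\to s$ and $s\to r$. Then $f\succeq_mg$ if and only if the restrictions of $f$ and $g$ to every nonempty finite subset of $T$ satisfy the conditions of Corollary~\ref{cor:convex}.
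\end{corollary}

\begin{proof}
Garblings restrict to subsets. Conversely, on a finite subset the constraints for consecutive times imply those for all pairs of times. So any finitely many of the equations~\eqref{eq:couplings} have a common solution. By compactness of $\prod_d\Pi_d$, all of them do.
\end{proof}

\begin{proposition}\label{prop:measurable}
Let $G$ be countable, and let $f$ and $g$ be families of kernels that commute with the edges exactly. Let $W\subseteq\prod_dP\Theta_d$ be a measurable set of priors. If $\hat f_m\sqsubseteq\hat g_m$ for each $m\in W$, then garblings and coherent dilations witnessing this can be chosen jointly measurably in $m\in W$.
\end{proposition}

\begin{proof}
Since $\BS$ has conditionals, all Bayesian inverses can be chosen jointly measurably in $m$. Let $R\subseteq W\times\prod_dP(X_d\times Y_d)$ consist of the pairs $(m,\lambda)$ such that $\lambda_d$ has marginals $f_dm_d$ and $g_dm_d$, and~\eqref{eq:couplings} holds. It suffices to test these conditions on indicator functions from countable generating algebras, so $R$ is Borel. Its sections over $W$ are compact by the discussion above, and nonempty by Theorem~\ref{thm:main}.

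A Borel set with nonempty compact sections has a Borel selector, by the Arsenin--Kunugui theorem~\cite[Theorem~18.18]{Ke}. Conditioning the selected couplings gives garblings $c$ that are measurable in $m$. By~\eqref{eq:tau}, the maps $\tau^f$ and $\tau^g$ of the two experiments are measurable in $m$ too. The proofs of Proposition~\ref{prop:equiv} and Theorem~\ref{thm:main} give the coherent dilations $t_d=\tau_d^fc_d^\dagger(\tau_d^g)^\dagger$, which are therefore also measurable in $m$.
\end{proof}

Take one vertex, no edges and $W=P\Theta$. It follows that $f$ is more informative than $g$ in the Bayesian sense of~\cite[Section~5.4]{FGPR} exactly when $\hat f_m\sqsubseteq\hat g_m$ for each prior separately. The dependence of the garbling on the prior cannot be dropped, by \cite[Proposition~5.19]{FGPR}.

\subsection{Two Limitations}\label{sec:limits}

Theorem~\ref{thm:seq} might suggest that a finite graph needs only finitely many levels of belief. This already fails for two agents.

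\begin{proposition}
Let $G$ have the two edges $a_1\colon o\to1$ and $a_2\colon o\to2$, and let $\Theta=\{0,1\}$ be constant. For each $n$, there are a prior and two inequivalent experiments with finite sample spaces whose standard measures agree on $H_d^{\le n}$ for all $d$.
\end{proposition}

\begin{proof}
Let $k=n+1$ and $L=4k+4$. Take $X_o=\mathbb Z/L$. Let $X_1$ consist of the pairs $\{2j,2j+1\}$, and $X_2$ of the pairs $\{2j-1,2j\}$. The edges send a point to the pair containing it. Let $m(1)=2/L$. Given two \emph{marked} points, let the outcome at $o$ be uniform on the marked points if $\theta=1$, and uniform on the other points if $\theta=0$. Then $\mu_o$ is uniform, so a reversed edge chooses a uniform point of a pair. We mark $\{0,2k\}$ for $f$, and $\{0,2k+2\}$ for $g$.

Points and pairs alternate along a cycle of length $2L$. By induction in~\eqref{eq:tau}, the value of $\pr^{\le n}\tau$ at a site of this cycle depends only on its neighborhood of radius $n+1$ with its marks, up to even translations of $\mathbb Z/L$. In both experiments the marked points are even, and no such neighborhood contains two of them. So each kind of neighborhood occurs equally often in both, and the truncated standard measures agree.

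Now let $Q=X_{\bar a_2}X_{a_2}X_{\bar a_1}X_{a_1}$, and let $Q_H$ be the corresponding kernel on $H_o$. By~\eqref{eq:intertwine} and Lemma~\ref{lem:standard}, we have $f_o^\dagger Q^kf_o\doteq p_oQ_H^kp_o^\dagger$. So the standard measure determines the probability that $k$ steps of $Q$, started at a uniform marked point, end at a marked point. The kernel $Q$ commutes with even translations, moves by at most $2$, and goes from $2j$ to $2j+2$ with positive probability. Hence this probability exceeds $Q^k(0|0)$ for $f$, and equals $Q^k(0|0)$ for $g$. The standard measures differ, and Theorem~\ref{thm:main}(iii) shows that $f$ and $g$ are inequivalent.
\end{proof}

Finally, consider garblings of the form $c_1\otimes c_2$, carried out by two agents independently. No-signalling garblings are a relaxation of these. The relaxation is needed if standard measures are to classify experiments. The proof uses a familiar obstruction from ergodic theory, namely the eigenvalue group of a rotation.

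\begin{proposition}
Let $\Theta=\{0,1\}$ and $X_1=X_2=\mathbb R^2/\mathbb Z^2$. Let $E=P(X_1\times X_2)^2$ be the space of kernels $\Theta\to X_1\times X_2$. Write $f\approx g$ if each of $f,g\in E$ is converted into the other by a kernel of the form $c_1\otimes c_2$. There is no measurable map $\Phi$ from $E$ to a standard Borel space such that $\Phi(f)=\Phi(g)$ holds exactly when $f\approx g$.
\end{proposition}

\begin{proof}
For $\alpha$ in the torus, let $f^\alpha(\cdot|\theta)$ be the law of $(x,x+\theta\alpha)$ with $x$ uniform. The torus automorphism $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, applied by both agents, shows that $f^\alpha\approx f^{M\alpha}$. If $\Phi$ existed, then $\alpha\mapsto\Phi(f^\alpha)$ would be measurable and $M$-invariant. As $M$ is ergodic, this map would be almost everywhere constant. So uncountably many $f^\alpha$ would be related by $\approx$.

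Suppose that $(c_1\otimes c_2)f^\alpha=f^\gamma$. The case $\theta=0$ shows that $c_1(\cdot|x)\otimes c_2(\cdot|x)$ is concentrated on the diagonal for almost all $x$. So both factors equal $\delta_{u(x)}$ almost everywhere, for a measurable map $u$. The case $\theta=1$ then gives $u(x+\alpha)=u(x)+\gamma$ almost everywhere. For $j=1,2$, the function $F_j=\exp(2\pi iu_j)$ therefore satisfies $F_j(x+\alpha)=e^{2\pi i\gamma_j}F_j(x)$. Comparing a nonzero Fourier coefficient on both sides gives $\gamma_j\in\mathbb Z\alpha_1+\mathbb Z\alpha_2$ modulo $1$. Thus each $\alpha$ admits only countably many $\gamma$, a contradiction.
\end{proof}

\end{document}
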